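# Approximation Schemes for Scheduling in Minor-Free and Doubling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonpreemptive network scheduling: every job is released at a node of an undirected network and must travel to a machine, and the total weighted completion time is to be minimized. The known algorithms treat travel times as arbitrary machine-dependent release dates and achieve constant factors. We show that the shape of the network determines whether one can do arbitrarily well. For identical machines, and for unrelated machines of a fixed number of types, we give a deterministic polynomial time approximation scheme on every class of networks that excludes a fixed minor or has bounded doubling dimension. In arbitrary networks the problem is APX-hard, even for identical machines and unit weights. Hence, unless P=NP, a minor-closed class of networks admits a scheme for these machines if and only if it is not the class of all graphs. We also obtain schemes for machines of arbitrary speeds in networks of bounded doubling dimension, and for arbitrary unrelated machines and release dates when the graph of eligible job–machine pairs excludes a fixed minor. All schemes start from one reduction, which uses a constant factor schedule to split an instance into independent instances with a constant time horizon.

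Additional Key Words and Phrases: Approximation schemes, network scheduling, release dates, excluded minors, doubling dimension

## 1. INTRODUCTION

Machine-dependent release dates model the time that a job needs to reach a distant machine [Deng et al. 1990; Awerbuch et al. 1992]. For the total weighted completion time, they have been handled by linear and convex quadratic relaxations that allow the release dates to be arbitrary. In this generality there is no approximation scheme unless P=NP, and Skutella [2001] asks for the gap between the algorithms and this lower bound to be closed.

The known hardness proofs, however, do not use the network. They rely on unrelated processing times. This leaves a basic question open: what does it cost, computationally, that the machines stand in different places? We answer this question for all minor-closed classes of networks, provided that the number of machine types is fixed.

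*The network scheduling problem.* An instance of $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ consists of a set $J$ of $n$ jobs and a list of $m$ machines. Job $j$ has weight $w_j\ge0$. On machine $i$ it has processing time $p_{ij}>0$, possibly infinite, and release date $r_{ij}\ge0$. Each job must run without interruption on one machine, and a machine runs one job at a time. We minimize $\sum_jw_jC_j$, where $C_j$ is the completion time of $j$. Finite data are rational, and every job has a finite processing time on some machine.

A *network* is a connected undirected graph with nonnegative edge lengths and shortest path distance $d$. In *network scheduling*, machine $i$ stands at a node $v_i$, job $j$ appears at a node $o_j$ at time $r_j\ge0$, and
$$r_{ij}=r_j+d(o_j,v_i).$$
A node may carry any number of machines, including none. Traveling jobs do not obstruct each other.

*Notation.* Two machines have the same *type* if every job has the same processing time on both. Identical machines are the case of one type. Machines are *uniformly related* if $p_{ij}=p_j/s_i$ for speeds $s_i>0$. A network has *doubling dimension* at most $\Delta$ if every ball of nodes can be covered by $2^\Delta$ balls of half its radius. The *eligibility graph* of an instance joins job $j$ to machine $i$ whenever $p_{ij}<\infty$. A *polynomial time approximation scheme* (PTAS) computes, for each fixed $\varepsilon>0$, a schedule within a factor $1+\varepsilon$ of optimal in polynomial time.

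*Known approximations.* Phillips, Stein, and Wein [1997] obtained the ratio $O(\log^2n)$ for $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$. Hall et al. [1997] improved it to $16/3$, Skutella [2001] to $2$, and Im and Li [2016] to $1.8786$. Without release dates, the ratio has recently been lowered to $1.36+\varepsilon$ [Li 2025] and $1.3168+\varepsilon$ [Tong and Xu 2026]. Even that case is APX-hard [Hoogeveen et al. 1998].

Approximation schemes are known when all travel times are zero. They cover identical machines [Skutella and Woeginger 2000; Afrati et al. 1999], a fixed number of unrelated machines [Afrati et al. 1999], and uniformly related machines [Chekuri and Khanna 2001]. To our knowledge, no scheme was known with travel times and an unbounded number of machines, even for identical machines on a path.

*New approximation schemes.* Our main result is the following.

THEOREM 1.1. *For fixed $h$, $\Delta$, and $\kappa$, there is a deterministic PTAS for each of the following cases of the nonpreemptive problem $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$:*

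a) *network scheduling with at most $\kappa$ machine types, in networks without a $K_h$ minor;*

b) *network scheduling with at most $\kappa$ machine types, in networks of doubling dimension at most $\Delta$;*

c) *network scheduling with uniformly related machines, in networks of doubling dimension at most $\Delta$;*

d) *arbitrary $p_{ij}$ and $r_{ij}$, if the eligibility graph has no $K_h$ minor.*

Part a) includes trees, rings, and planar networks, with arbitrary edge lengths. The schemes of the previous paragraph, for nonpreemptive schedules, are the one-node cases of b) and c). In all parts, the degree of the polynomial depends on $\varepsilon$ and on the fixed parameters.

Neither restriction in a) can be dropped. With arbitrarily many types, the problem is APX-hard on a single node. In Section 6 we prove APX-hardness for one type in arbitrary networks. Since a minor-closed class that omits some graph omits some $K_h$, we get a classification.

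COROLLARY 1.2. *Fix $\kappa\ge1$ and a minor-closed class $\mathcal G$ of graphs. Unless P=NP, network scheduling with at most $\kappa$ machine types on the graphs in $\mathcal G$ has a PTAS if and only if $\mathcal G$ is not the class of all graphs.*

*Techniques and related work.* The earlier schemes for release dates sweep through time and keep a short description of the waiting jobs. In a network, jobs that wait at different nodes are not interchangeable. Decomposing the network is not straightforward either: how far a job should travel depends on its completion time, and that depends on congestion elsewhere.

We take the missing information from Skutella's 2-approximate schedule. It gives each job a time scale, and it provides a fallback for any job that we fail to place. This splits the instance into independent blocks, each with a constant time horizon. Within a block, we route jobs to machines through *hubs*. A hub only has to balance a constant number of counters, so dynamic programming applies once the hubs form a graph of bounded treewidth.

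Several ingredients have precedents.

- Sitters and Yang [2018] split a single machine instance into bounded time ranges using LP completion times.
- Cohen-Addad, Feldmann, and Saulpic [2021] use a constant factor solution to repair the points that a random decomposition treats badly.
- The separation of small and large jobs follows Afrati et al. [1999], and the shifting arguments follow Baker [1994].
- Our hubs are relatives of the additive embeddings into bounded treewidth of Fox-Epstein, Klein, and Schild [2019] and Cohen-Addad et al. [2020]. Contracting clusters of small diameter for this purpose appears in Chang et al. [2024].

*Organization of the paper.* Section 2 reduces the general problem to a constant time horizon. Section 3 gives a scheme for instances with suitable hubs. Section 4 constructs the hubs and proves parts a), b), and d) of Theorem 1.1. Section 5 proves part c), and Section 6 contains the hardness result.

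Throughout, $Z^*$ is the optimum value, and $C_j^*$ is the completion time of $j$ in a fixed optimal schedule. We fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. A *constant* may depend on $\varepsilon$, $h$, $\Delta$, and $\kappa$.

## 2. REDUCTION TO A CONSTANT TIME HORIZON

This section applies to every instance of $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$. We first run the derandomized 2-approximation algorithm of Skutella [2001, Theorem 3.4]. We call its output the *reference schedule* and denote its completion times by $A_j$. Thus
$$\sum_jw_jA_j\le2Z^*.\tag{1}$$

### 2.1 Rejecting jobs

A *partial schedule* for a set of jobs is a feasible schedule for some of them. The others are *rejected*. Its *value* is
$$\sum_{j\text{ scheduled}}w_jC_j+\sum_{j\text{ rejected}}w_jA_j/\varepsilon .$$

LEMMA 2.1. *A partial schedule for $J$ of value $\Phi$ can be turned in polynomial time into a schedule for all jobs of value at most $(1+\varepsilon)\Phi$.*

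PROOF. Consider a machine. It has two timetables: the partial schedule, and the reference schedule restricted to the rejected jobs. Cut each timetable at its completion times. Every resulting segment consists of some idle time followed by one job.

Give the segment of a scheduled job $j$ the key $C_j$, and the segment of a rejected job $j$ the key $A_j/\varepsilon$. Concatenate all segments in order of nondecreasing keys. No job starts earlier than it did in its own timetable, so all release dates are respected.

Among the segments with key at most $x$, those of the first timetable have total length at most $x$. Those of the second have total length at most $\varepsilon x$. Hence a job with key $x$ completes by time $(1+\varepsilon)x$. Since $\Phi$ is the weighted sum of the keys, the lemma follows. □

### 2.2 Independent blocks

Define the integers
$$R=2/\varepsilon^2,\qquad k=1/\varepsilon^2,\qquad Q=R^k/2 .$$
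Notice that $Q\ge8$.

LEMMA 2.2. *In polynomial time one can partition $J$ into a set $J^-$ and blocks $J_\nu$, $\nu\in\mathbb Z$, and choose units $u_\nu>0$ with $u_{\nu+1}=2Qu_\nu$, such that*
$$\sum_{j\in J^-}w_jA_j\le2\varepsilon^2Z^*\tag{2}$$
*and*
$$u_\nu/\varepsilon\le A_j\le\varepsilon Qu_\nu\qquad\text{for all }j\in J_\nu .\tag{3}$$

PROOF. Classify the jobs by the residue of $\lfloor\log_RA_j\rfloor$ modulo $k$. Let $J^-$ be a class with the smallest sum of $w_jA_j$, and let $\xi$ be its residue. Then (2) follows from (1).

Let $J_\nu$ consist of the jobs with $R^{\xi+\nu k+1}\le A_j<R^{\xi+(\nu+1)k}$, and put $u_\nu=\varepsilon R^{\xi+\nu k+1}$. Since $\varepsilon^2R=2$, the two bounds on $A_j$ are $u_\nu/\varepsilon$ and $\varepsilon Qu_\nu$. Only the nonempty blocks are computed. □

We reject $J^-$ and schedule block $J_\nu$ within the time interval $[u_\nu,2Qu_\nu]$. These intervals do not overlap, so every block has all machines to itself.

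The two inequalities in (3) have separate uses. By the first, delaying every job by a few units costs only $O(\varepsilon)Z^*$ in total. By the second, a job with $C_j^*>Qu_\nu$ can be rejected at no loss. We never need the reference schedule to be close to the optimal one job by job.

## 3. SCHEDULING THROUGH HUBS

### 3.1 Hub graphs

The vertices of a *hub graph* are the jobs, the machines, and further vertices called *hubs*. Every edge joins a hub to a job or to a machine. An edge $jz$ between a job and a hub carries finite numbers $a_{jz}\ge0$ and $q_{jz}>0$. An edge $zi$ between a hub and a machine carries a finite number $b_{zi}\ge0$. For every path $j,z,i$ from a job through a hub to a machine, we require
$$p_{ij}=q_{jz}\qquad\text{and}\qquad r_{ij}\le a_{jz}+b_{zi}.\tag{4}$$
One should think of $a_{jz}$ as the time at which $j$ reaches $z$, and of $b_{zi}$ as the remaining travel time.

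The pair $(i,j)$ is *$u$-served* if some such path satisfies $a_{jz}+b_{zi}\le r_{ij}+u$. The hub graph has *width* at most $\tau$ if its treewidth is at most $\tau$ and every machine has at most $\tau$ neighbors.

A class of instances is *routable* if for every positive integer $Q$ and every $\delta>0$ there are an integer $\tau\ge1$ and a polynomial time algorithm with the following property. Given an instance and a rational $u>0$, the algorithm returns a nonempty list of hub graphs of width at most $\tau$. Every pair $(i,j)$ with $p_{ij}<\infty$ and $r_{ij}\le Qu$ is $u$-served in at least a $1-\delta$ fraction of the list.

THEOREM 3.1. *Every routable class of instances has a deterministic PTAS.*

The proof relies on three lemmas. For these, fix a block $J_\nu$ with unit $u=u_\nu$ and a hub graph of width at most $\tau$, restricted to the jobs of the block.

### 3.2 Windows

Put
$$g=\frac{u}{Q^2\tau},\qquad\sigma=Qg .$$
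Job $j$ is *small* on machine $i$ if $p_{ij}\le\sigma$, and *large* otherwise.

A *window* consists of an edge $zi$ and an interval $[x,y]\subseteq[u,2Qu]$ on machine $i$, where $x<y$ are multiples of $g$. It is declared either *single* or *shared*. A shared window must have length at least $\sigma$, and its *capacity* is $y-x-\sigma$. We put
$$\theta=x-g\lceil b_{zi}/g\rceil$$
and allow only windows with $\theta\ge0$.

The *label* of a single window is $(z,\theta,y,y-x)$. The label of a shared window is $(z,\theta,y,*)$. Each hub has only a constant number of possible labels.

Job $j$ *fits* the label $(z,\theta,y,\ell)$ if $jz$ is an edge, $a_{jz}\le\theta$, and $q_{jz}\le\ell$. For $\ell=*$, the last condition reads $q_{jz}\le\sigma$. In this case (4) gives $r_{ij}\le x$ for every window with that label, on whichever machine $i$ it lies. Windows with equal labels are therefore interchangeable from the point of view of the jobs.

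LEMMA 3.2. *Consider a schedule for a set $J'\subseteq J_\nu$ with completion times $C_j\le Qu$, in which every job and its machine form a $u$-served pair. Then the jobs of $J'$ can be assigned to windows on their machines so that the following holds.*

a) *Windows on the same machine do not overlap.*

b) *Each job $j$ fits the label of its window, and this window ends by time $C_j+8u$.*

c) *Each single window holds one large job. Each shared window holds small jobs whose total processing time is at most its capacity minus $2g$.*

PROOF. Fix a machine $i$, and choose a serving hub for each of its jobs. For $l=0,\dots,Q-1$, let group $l$ consist of the jobs that start in $[lu,(l+1)u)$. We treat the nonempty groups in increasing order.

For every hub chosen by a small job of the group, create one shared window for all small jobs of the group with that hub. Its length is their total processing time plus $\sigma+2g$, rounded up to a multiple of $g$. For every large job of the group, create a single window with that job's hub. Its length is the processing time, rounded up to a multiple of $g$.

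Place the shared windows first and then the single windows in the order of the given schedule, without gaps. Begin at time $(l+3)u$ or at the end of the preceding group, whichever is later. This gives a) and c).

If job $j$ belongs to group $l$ and has hub $z$, then $a_{jz}+b_{zi}\le r_{ij}+u<(l+2)u$. Its window has $x\ge(l+3)u$, so $\theta\ge x-b_{zi}-g\ge a_{jz}$. Thus $j$ fits the label.

Call the length of a window minus the processing time of its jobs its *waste*. There are at most $Q\tau$ shared windows, each with waste at most $\sigma+3g$. There are at most $Qu/\sigma$ single windows, each with waste at most $g$. The total waste on the machine is therefore at most
$$u+3u/Q+u\le3u .$$

Let $t_l\ge lu$ be the first starting time of group $l$ in the given schedule. The windows of group $l$ begin no later than $t_l+3u$ plus the waste of the earlier groups. This follows by induction, since the given schedule finishes each group before it starts the next.

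Finally, consider a job $j$ of group $l$. Up to and including its window, the windows of the group contain only small jobs and large jobs that complete by $C_j$. In the given schedule, these jobs all run between $t_l$ and
$$\max\{C_j,(l+1)u+\sigma\}\le C_j+2u .$$
Hence the window of $j$ ends by $t_l+3u+3u+(C_j+2u-t_l)=C_j+8u$. Since $Q\ge8$, all windows lie in $[u,2Qu]$. □

### 3.3 A dynamic program

We use dynamic programming on tree decompositions in the following standard form.

LEMMA 3.3. *Let a graph of constant treewidth be given, with an explicit list of options for every edge. An option has a rational cost and contributes an integer vector of constant dimension to each end of the edge. Every vertex has a vector of lower bounds. Suppose all contributions are polynomially bounded. Then one can find in polynomial time a cheapest choice of one option per edge such that the contributions at each vertex sum to at least its bounds.*

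PROOF. Compute a rooted tree decomposition of constant width [Bodlaender 1996], and assign each edge to one bag that contains its ends. For a tree node, consider the edges assigned to its subtree. For every possible tuple of partial sums at the vertices of the bag, store the least cost of a choice for these edges that produces these sums and satisfies all vertices occurring only below the bag.

There are polynomially many tuples. A table is built by merging the children and the edges of the node one at a time, adding sums and costs. The bounds of a vertex are checked when we leave the highest bag containing it. □

LEMMA 3.4. *In polynomial time one can compute a partial schedule for $J_\nu$ within $[u,2Qu]$ whose value is at most*
$$\sum_{j\in J'}w_j(C_j+8u)+\sum_{j\in J_\nu\setminus J'}w_jA_j/\varepsilon\tag{5}$$
*for every set $J'$ and schedule as in Lemma 3.2.*

PROOF. A *plan* chooses a set of windows that do not overlap on any machine. It either rejects a job or gives it a label that it fits. We impose two conditions:

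(i) A single label is given to at most as many jobs as there are windows with that label.

(ii) For a shared label with hub $z$, the numbers $q_{jz}$ of its jobs, each rounded up to a multiple of $g/n$, sum to at most the total capacity of its windows.

A job with label $(z,\theta,y,\ell)$ costs $w_jy$, and a rejected job costs $w_jA_j/\varepsilon$.

Lemma 3.2 yields a plan whose cost is at most (5). Indeed, the rounding in (ii) adds at most $g$ to the contents of any window.

Conversely, every plan yields a partial schedule whose value is at most its cost. Match the jobs of each single label to its windows. For a shared label, fill the windows one after another. Add jobs to the current window as long as its load is below its capacity. By (ii), no job is left over. The load of a window exceeds its capacity by at most $\sigma$, so its jobs fit into the window. Release dates are respected because all jobs fit their labels.

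It remains to find a cheapest plan. We apply Lemma 3.3 to the hub graph, with the following coordinates.

- A job has one coordinate, with lower bound $-1$.
- A machine has one coordinate for each grid interval of length $g$ in $[u,2Qu]$, with lower bound $-1$.
- A hub has one coordinate for each of its labels, with lower bound $0$.

An edge $jz$ is either unused, at no cost, or selects a label $(z,\theta,y,\ell)$ that $j$ fits, at cost $w_j(y-A_j/\varepsilon)$. A selection contributes $-1$ to the job. To the coordinate of the label it contributes $-1$ if the label is single, and $-\lceil nq_{jz}/g\rceil$ if it is shared.

An edge $zi$ selects any set of its windows, at no cost. Each selected window contributes $-1$ to every grid interval that it covers on machine $i$. To its label it contributes $1$ if it is single, and $n/g$ times its capacity if it is shared.

The dimensions and the numbers of options are constant, and all contributions are $O(n)$ in absolute value. Feasible choices are exactly the plans. The two costs differ by the fixed amount $\sum_{j\in J_\nu}w_jA_j/\varepsilon$. □

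PROOF OF THEOREM 3.1. Compute the blocks of Lemma 2.2. For each nonempty block, compute the list of hub graphs for $Q$, $\delta=\varepsilon^2$, and $u=u_\nu$. Apply Lemma 3.4 to every graph in the list, and keep the best partial schedule.

Call a job $j\in J_\nu$ *late* if $C_j^*>A_j/\varepsilon$. A job that is not late has $C_j^*\le Qu$ by (3). In particular, its release date on its machine in the optimal schedule is at most $Qu$.

By averaging, the list contains a hub graph for which the jobs that are neither late nor served on that machine have total $w_jA_j$ at most $\varepsilon^2\sum_{j\in J_\nu}w_jA_j$. Let $J'$ consist of the served jobs that are not late, and restrict the optimal schedule to $J'$.

In (5), a late job contributes at most $w_jC_j^*$. Moreover, $u\le\varepsilon A_j$ by (3). The partial schedule that we keep therefore has value at most
$$\sum_{j\in J_\nu}w_jC_j^*+9\varepsilon\sum_{j\in J_\nu}w_jA_j .$$

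Combine the partial schedules of all blocks and reject $J^-$. By (1) and (2), the result has value at most $(1+20\varepsilon)Z^*$. Lemma 2.1 turns it into a schedule of value at most $(1+\varepsilon)(1+20\varepsilon)Z^*$. □

## 4. CONSTRUCTING HUBS

### 4.1 Hub systems in networks

A *hub system* for a network assigns to every node $v$ a set $Z_v$ of hubs and numbers $\lambda_v(z)\ge0$, $z\in Z_v$, such that
$$\lambda_v(z)+\lambda_{v'}(z)\ge d(v,v')\qquad\text{for all }z\in Z_v\cap Z_{v'} .$$
It *serves* the pair $v,v'$ if the left hand side is at most $d(v,v')+u$ for some common hub. It has *size* at most $t$ if there is a tree of bags, each with at most $t$ hubs, such that the bags containing any given hub form a subtree and each $Z_v$ lies in some bag.

We call a class of networks *decomposable* if for all $Q$ and $\delta$ there is a number $t$ with the following property. Given a network and $u>0$, one can compute in polynomial time a nonempty list of hub systems of size at most $t$, such that every pair of nodes at distance at most $Qu$ is served by at least a $1-\delta$ fraction of the list.

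LEMMA 4.1. *For fixed $\kappa$, the instances with at most $\kappa$ machine types on a decomposable class of networks are routable.*

PROOF. Given a hub system, make one copy of each hub for each type. Join machine $i$ to the copies of its own type of the hubs $z\in Z_{v_i}$, with $b=\lambda_{v_i}(z)$. Join job $j$ to the copies of the hubs $z\in Z_{o_j}$ for all types on which its processing time is finite. On these edges, $a=r_j+\lambda_{o_j}(z)$, and $q$ is the processing time on that type. Then (4) holds.

If $p_{ij}<\infty$ and the system serves $o_j,v_i$, then $(i,j)$ is $u$-served. Also, $r_{ij}\le Qu$ implies $d(o_j,v_i)\le Qu$.

Every machine has at most $t$ neighbors. To get a tree decomposition, replace the hubs in each bag by all their copies, and attach one leaf bag for every job and every machine. The treewidth is at most $\kappa t$. □

### 4.2 Bounded doubling dimension

We use ball carving, as in [Gupta et al. 2003].

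LEMMA 4.2. *Networks of doubling dimension at most $\Delta$ are decomposable. Moreover, each hub system partitions the nodes into pieces, all nodes of a piece have the same hubs, and different pieces have disjoint hubs.*

PROOF. Put $D=Qu$ and $M=\lceil2^{3\Delta}/\delta\rceil$. Choose a maximal set of *centers* with pairwise distances greater than $MD$, and order it arbitrarily. For each of the $M$ radii $\rho=(M+1)D,\dots,2MD$, form a partition by assigning every node to the first center within distance $\rho$.

Let $d(v,v')\le D$. If the two nodes are separated, then some center has distance at most $\rho$ from one of them and greater than $\rho$ from the other. For a given center, this happens for at most one of the radii. The center must lie within distance $3MD$ of $v$, and by the doubling property at most $2^{3\Delta}$ centers do. Hence $v$ and $v'$ are separated in at most a $\delta$ fraction of the partitions.

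In each piece, take as hubs a maximal set of nodes with pairwise distances greater than $u/2$. The piece has diameter at most $4MQu$, so the number of its hubs is bounded in terms of $\Delta$, $Q$, and $\delta$. Give every node $v$ all hubs of its piece, with $\lambda_v(z)=d(v,z)$. Two nodes $v,v'$ of the same piece are served by any hub within distance $u/2$ of $v$. □

### 4.3 Excluded minors

We need two published theorems. A *chopping round* of width $N$ and offset $\xi$ does the following in every component of a graph. It picks a root, computes breadth-first levels, and deletes the edges between levels $l$ and $l+1$ for all $l\equiv\xi\pmod N$.

THEOREM 4.3 ([Klein et al. 1993]; see also [Fakcharoenphol and Talwar 2003]). *For every $h$ there is a positive integer $c_h$ with the following property. Apply $h$ successive chopping rounds of width $N$, with arbitrary roots and offsets, to a graph without a $K_h$ minor. Then any two nodes of a remaining component are joined in the original graph by a path with at most $c_hN$ edges.*

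THEOREM 4.4 ([DeVos et al. 2004; Demaine et al. 2005]). *For all $h$ and $k\ge2$ there is a number $t_0$ with the following property. The vertices of any graph without a $K_h$ minor can be partitioned in polynomial time into $k$ classes, such that deleting any one class leaves a graph of treewidth less than $t_0$.*

The next lemma provides a common hub for the two ends of every short path. It is close to the known bound on weak coloring numbers for bounded treewidth [Grohe et al. 2018]. We include a proof because we also need the tree structure.

LEMMA 4.5. *Let $F$ be a graph with a tree decomposition whose bags have at most $t_0$ vertices, and let $H\ge0$ be an integer. In polynomial time one can enlarge the bags to obtain a tree decomposition with bags of at most $t_0^{H+1}$ vertices, and choose one of the new bags $Z(c)$ for each vertex $c$, so that the following holds. Every path from $c$ to $c'$ with at most $H$ edges contains a vertex of $Z(c)\cap Z(c')$.*

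PROOF. Root the tree. Let $B(\alpha)$ be the bag at the tree node $\alpha$, and let $\mathrm{top}(c)$ be the highest node whose bag contains $c$. Define
$$B^0(\alpha)=B(\alpha),\qquad B^{l+1}(\alpha)=\bigcup_{c\in B^l(\alpha)}B(\mathrm{top}(c)).$$
These sets grow with $l$, and $|B^l(\alpha)|\le t_0^{l+1}$. For every $c\in B^l(\alpha)$, the node $\mathrm{top}(c)$ is $\alpha$ or an ancestor of $\alpha$. We take the bags $B^H(\alpha)$ and put $Z(c)=B^H(\mathrm{top}(c))$.

To see that these bags form a tree decomposition, let $\alpha'$ be the parent of $\alpha$. We claim that $c\in B^l(\alpha)$ and $\mathrm{top}(c)\ne\alpha$ imply $c\in B^l(\alpha')$. This is clear for $l=0$. For $l\ge1$, we have $c\in B(\mathrm{top}(\bar c))$ for some $\bar c\in B^{l-1}(\alpha)$. If $\mathrm{top}(\bar c)\neq\alpha$, then $\bar c\in B^{l-1}(\alpha')$ by induction, and the claim follows. Otherwise $c\in B(\alpha)$, and hence $c\in B(\alpha')$.

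The tree nodes whose original bags meet a given path form a subtree. Its highest node is $\mathrm{top}(z)$ for some vertex $z$ on the path. It therefore suffices to prove the following statement and apply it from both ends. If $c_0,\dots,c_l$ is a path and $\mathrm{top}(c_l)$ is highest among the top nodes of its vertices, then $c_l\in B^l(\mathrm{top}(c_0))$.

We use induction on $l$ and write $\alpha=\mathrm{top}(c_0)$. If $\mathrm{top}(c_l)=\alpha$, there is nothing to prove. Otherwise let $c_e$ be the first vertex of the path whose top node is outside the subtree rooted at $\alpha$. It shares a bag with $c_{e-1}$, and that bag lies inside this subtree. Hence $c_e\in B(\alpha)$. By induction,
$$c_l\in B^{l-e}(\mathrm{top}(c_e))\subseteq B^{l-e+1}(\alpha)\subseteq B^l(\alpha).\qquad\square$$

LEMMA 4.6. *Networks without a $K_h$ minor are decomposable.*

PROOF. We may assume $h\ge4$. Let the network have $N$ nodes. Delete all edges longer than $Qu$. Subdivide every remaining edge into as few equal parts as possible, each of length at most $u/(c_hN)$.

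The resulting graph $G'$ has polynomial size and no $K_h$ minor. Denote its distances by $d'$. Between original nodes we have $d'\ge d$, with equality when $d\le Qu$. For every pair at distance at most $Qu$, fix a simple shortest path. In $G'$ it has at most $(c_hQ+1)N$ edges.

For each of the $N^h$ sequences of offsets, apply $h$ chopping rounds of width $N$ to $G'$. Roots are chosen by a fixed rule, and lengths are ignored. Call the remaining components *clusters*. By Theorem 4.3, each cluster has diameter at most $u$ with respect to $d'$.

Given the earlier offsets, an edge is deleted in a round for at most one offset of that round. On average over all sequences, a fixed path therefore loses at most $h(c_hQ+1)$ edges. Put
$$H=\lceil2h(c_hQ+1)/\delta\rceil .$$
By Markov's inequality, the path loses more than $H$ edges for at most a $\delta/2$ fraction of the sequences.

Contract the clusters in $G'$. They are connected, so the resulting graph has no $K_h$ minor. Apply Theorem 4.4 with $\max\{2,\lceil2(H+1)/\delta\rceil\}$ classes. For each class, delete it and apply Lemma 4.5 to the remaining graph $F$.

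This defines a hub system of size at most $t_0^{H+1}$ whose hubs are clusters. If the cluster of a node $v$ was deleted, let $Z_v=\emptyset$. If $v$ lies in a cluster $c$ of $F$, let $Z_v$ consist of the clusters in $Z(c)$ at finite distance from $v$, and put
$$\lambda_v(z)=d'(v,z)+u/2 .$$
Here $d'(v,z)$ is the distance to the nearest node of $z$. Since clusters have diameter at most $u$, we have $\lambda_v(z)+\lambda_{v'}(z)\ge d'(v,v')\ge d(v,v')$.

Suppose the fixed path between $v$ and $v'$ loses at most $H$ edges. It then meets at most $H+1$ clusters. For all but a $\delta/2$ fraction of the classes, none of these clusters is deleted. In that case they contain a path in $F$ with at most $H$ edges between the clusters of $v$ and $v'$.

By Lemma 4.5, one of them is a common hub $z$ of $v$ and $v'$. As $z$ meets a shortest path between the two nodes, $\lambda_v(z)+\lambda_{v'}(z)\le d(v,v')+u$. Thus the pair is served by at least a $1-\delta$ fraction of all systems in the list. □

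PROOF OF THEOREM 1.1 a), b), AND d). Parts a) and b) follow from Theorem 3.1 and Lemmas 4.1, 4.2, and 4.6.

For d), apply Theorem 4.4 to the eligibility graph with $\max\{2,\lceil2/\delta\rceil\}$ classes. Each class gives one hub graph, as follows. Give every machine $i$ a private hub $z_i$, with $b_{z_ii}=0$. For every eligible pair $(i,j)$ with neither end in the class, add the edge $jz_i$ with $a_{jz_i}=r_{ij}$ and $q_{jz_i}=p_{ij}$.

These hub graphs have bounded width, and each eligible pair is served in all but at most two of them. So the instances are routable, and Theorem 3.1 applies. □

## 5. UNIFORMLY RELATED MACHINES

With arbitrary speeds, the number of types is unbounded. However, a job is large and still usable on only a constant number of rounded speeds, and it is small on all faster machines. We exploit this by passing unused capacity from faster to slower machines.

PROOF OF THEOREM 1.1 c). Round every speed down to a power of $1+\varepsilon$. Multiplying all times in an optimal schedule by $1+\varepsilon$ shows that the optimum grows by at most this factor. Let $s_1<\dots<s_L$ be the distinct rounded speeds, and call their indices *levels*.

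Treat each level as a type, and build the hub graphs of Lemma 4.1 from the systems of Lemma 4.2. The hubs are now pairs $(z,\beta)$, where $\beta$ is a level. Every machine has at most $t$ neighbors, independently of $L$. The proof of Lemma 3.2 uses only this degree bound, so the lemma holds with $\tau=t$. We give a new proof of Lemma 3.4 for these graphs. The rest of the proof of Theorem 3.1 is unchanged.

*Modified plans.* Let $\beta(j)$ be the lowest level on which job $j$ is small, if there is one. In Lemma 3.2, job $j$ receives a single window only on a level with $\sigma<p_j/s_\beta\le Qu$. There are at most $1+\log_{1+\varepsilon}(Q^2\tau)$ such levels. They are consecutive, and they end just below $\beta(j)$ if that level exists.

We allow $j$ to take single labels only on these levels and shared labels only on level $\beta(j)$. All other edges at $j$ are deleted. In return, a job with label $((z,\beta(j)),\theta,y,*)$ may be placed in any window with label $((z,\beta),\theta,y,*)$, where $\beta\ge\beta(j)$.

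On level $\beta$, we measure work in the unit
$$\gamma_\beta=\frac gn\,2^{\lfloor\log_2s_\beta\rfloor}.$$
Thus $\gamma_{\beta+1}$ is an integer multiple of $\gamma_\beta$, and $\gamma_\beta\le gs_\beta/n<2\gamma_\beta$. The *demand* of a job with a shared label is $p_j$, rounded up to a multiple of $\gamma_{\beta(j)}$. The *supply* of a shared window on level $\beta$ is $s_\beta$ times its capacity, rounded down to a multiple of $\gamma_\beta$. We replace condition (ii) by:

(ii′) For all $z$, $\theta$, $y$, and $\beta$, the total demand on levels at least $\beta$ is at most the total supply on these levels.

The assignment of Lemma 3.2 satisfies (ii′). A shared window on level $\beta$ holds only jobs with $\beta(j)\le\beta$. Rounding adds at most $gs_\beta$ to their total work and removes at most $gs_\beta$ from the supply. This is covered by the reserve of $2g$ time units in part c) of that lemma.

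Conversely, suppose (ii′) holds, and fix $z$, $\theta$, and $y$. Fill the windows as before, taking both windows and jobs in order of nonincreasing level. If a job $j$ found no room on levels at least $\beta(j)$, then the jobs before it would already have exhausted the supply of these levels. This contradicts (ii′). Hence every job lands on a machine on which it is small, and no window overflows.

*Finding a cheapest plan.* In the application of Lemma 3.3, count supplies and demands at the hub $(z,\beta)$ in units of $\gamma_\beta$. A job with $\beta(j)\le\beta$ has demand at most $2Qn\gamma_\beta$. So $Y=2Qn^2$ units of level $\beta$ cover the entire demand on this level and all lower ones.

Add an edge between $(z,\beta+1)$ and $(z,\beta)$. An option of this edge selects an integer $f\in[0,Y]$ for every pair $(\theta,y)$. It removes $f$ units from the corresponding shared label on level $\beta+1$. It adds $\min\{Y,f\gamma_{\beta+1}/\gamma_\beta\}$ units to the corresponding label on level $\beta$.

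Transfers go only downward and create no work, so every feasible choice satisfies (ii′). Conversely, if (ii′) holds, let every level pass down its whole surplus, truncated at $Y$ units. The truncation is harmless by the choice of $Y$, so this choice is feasible.

The new edges have polynomially many options, and all contributions are polynomially bounded. Within one piece of Lemma 4.2, each level has at most $t$ hubs. Every job and every machine is adjacent only to hubs of its piece on a constant number of consecutive levels. Bags consisting of these groups of levels, with leaf bags for jobs and machines, form a tree decomposition of constant width. Lemma 3.3 therefore finds a cheapest modified plan in polynomial time. □

## 6. NONAPPROXIMABILITY IN ARBITRARY NETWORKS

As in the reduction of Skutella [2001, Section 7], long jobs will block machines that short jobs need. Here the processing times cannot depend on the machine, so the choices are encoded by distances.

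THEOREM 6.1. *Unless P=NP, network scheduling on identical machines has no PTAS. This holds even if $w_j=1$, $r_j=0$, and $p_j\in\{1,6\}$ for all jobs, and all edge lengths are in $\{1,\dots,6\}$.*

PROOF. We reduce from minimum vertex cover in graphs of maximum degree three, which is APX-hard [Alimonti and Kann 2000]. Let $(V,E)$ be such a graph without isolated vertices, and let $0\le k\le|V|$. Greedily choose numbers $\ell_e\in\{2,\dots,6\}$ for the edges so that adjacent edges get different numbers.

The network has one node for every vertex, one node for every edge, and a center. The center is joined to every vertex node by an edge of length $1$. The node of $e$ is joined to both ends of $e$ by edges of length $\ell_e$. There is one machine at every vertex node. At the center, $|V|-k$ *long* jobs of length $6$ appear. At every edge node, one *short* job of length $1$ appears.

A long job cannot complete before time $7$. The short job of $e$ cannot complete before time $\ell_e+1$, and it can achieve this time only at an end of $e$. Call a job *punctual* if it meets its bound. The sum of the bounds is
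$$\Lambda=7(|V|-k)+\sum_{e\in E}(\ell_e+1)\le7(|V|+|E|)\le21|E| .$$

Suppose there is a vertex cover of size $k$. Put the long jobs on the machines outside the cover, and every short job at an end of its edge in the cover. Since adjacent edges have different numbers, all jobs can be punctual. The optimum is then $\Lambda$.

Conversely, consider a schedule of value at most $\Lambda+x$. By starting jobs as early as possible, we may assume that all times are integers. Then at most $x$ jobs are not punctual. A punctual long job occupies $[1,7]$, so it shares its machine with no other punctual job.

Take all vertices without a punctual long job, and add one end of each edge whose short job is not punctual. This is a vertex cover of size at most $k+x$.

Now run a $(1+\varepsilon)$-approximation algorithm for every $k$, and return the smallest cover obtained. For the optimal size $k^*$, we have $|E|\le3k^*$ and hence $x\le\varepsilon\Lambda\le63\varepsilon k^*$. A PTAS for network scheduling would thus give a PTAS for vertex cover in graphs of maximum degree three. □

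Together with Theorem 1.1 a), this proves Corollary 1.2.

## 7. CONCLUSION

With a fixed number of machine types, travel times are no obstacle to an approximation scheme in networks that exclude a minor or have bounded doubling dimension. In general networks they are an obstacle, even for identical machines. The convex quadratic relaxation enters only through the reference schedule, and any constant factor algorithm could take its place.

Our results do not improve the approximation ratio for unrestricted instances of $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$. The reduction of Section 2 does apply to them, and it may be useful there as well.

Three further questions remain open here. Is there a PTAS for machines of arbitrary speeds in planar networks? Can the exponent of the running time be made independent of $\varepsilon$? Do the schemes extend to preemptive schedules in which an interrupted job must travel to its next machine?
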